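# Patterns that Determine Generic Rank d Positive Semidefinite Matrices Have at Most d+1 Complex Completions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a pattern of entries determines every generic positive semidefinite matrix of rank $d$ among the positive semidefinite matrices of that rank. We prove that a generic matrix then has at most $d+1$ complex symmetric completions of rank $d$, however large it is. Hence each missing entry is an algebraic function of degree at most $d+1$ in the known entries. The bound follows from a characterization: a pattern has this property if and only if, for every generic real symmetric matrix of rank $d$, all complex completions of rank $d$ are real and no two have the same signature.

We show that the bound is attained for every $d\geq 3$. In contrast, when $d=2$ and at least one diagonal entry is known, uniqueness over the reals for all generic matrices implies uniqueness over the complex numbers. We also give negative answers, for every $d\ge 2$, to two questions of Jackson, Jordán and Tanigawa on redundantly completable graphs.

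## 1 Introduction

We study how the uniqueness of a low rank positive semidefinite completion is related to the number of complex solutions of the completion equations. Applications require the former. The latter is the invariant that algebraic methods compute, see for example [2, 8].

Following Singer and Cucuringu [11], we record the known positions of a symmetric $n\times n$ matrix in a *semisimple* graph $G=(V,E)$, that is, a graph which may have loops but has no parallel edges. A positive semidefinite matrix of rank at most $d$ is the Gram matrix $(\langle p_i,p_j\rangle)$ of a map $p:V\to\mathbb R^d$, and the pair $(G,p)$ is called a *framework*. Two maps $p,q$ are *equivalent* if $\langle p_i,p_j\rangle=\langle q_i,q_j\rangle$ for all $ij\in E$, and *congruent* if their Gram matrices are equal.

The framework $(G,p)$ is *globally completable* if every $q:V\to\mathbb R^d$ equivalent to $p$ is congruent to $p$. The graph $G$ is *globally completable in $\mathbb R^d$* if this holds for every *generic* $p$, meaning every $p$ whose coordinates are algebraically independent over $\mathbb Q$.

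The analogous problem for distances is well understood. Generic global rigidity is characterized by a rank condition on stress matrices, by theorems of Connelly [1] and Gortler, Healy and Thurston [4]. Gortler and Thurston [5] used this characterization to prove that a graph is globally rigid in $\mathbb R^d$ if and only if it is globally rigid in $\mathbb C^d$.

For completability the stress condition is sufficient [6], but Jackson, Jordán and Tanigawa [7] showed that it is not necessary. They also found a graph with two generic realizations in $\mathbb R^2$ of which exactly one is globally completable. Thus the argument of [5] is not available, and a generic matrix can have a unique real completion because its other completions happen to be non-real. Garamvölgyi, Jackson, Jordán and Villányi [3] recently gave sufficient conditions for global completability and discussed its complex version. We know of no earlier bound, independent of $n$, on the number of complex completions for a globally completable graph.

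Our main result, Theorem 5, shows that non-real completions can never be the reason why a *graph* is globally completable. A graph is globally completable in $\mathbb R^d$ if and only if, for every generic real symmetric matrix of rank $d$, all complex completions of rank at most $d$ are real and have pairwise different signatures. There are $d+1$ signatures, so there are at most $d+1$ completions. If $G$ contains a complete graph on $s\le d$ vertices with a loop at each of them, the bound improves to $d+1-s$.

In Theorem 7 we show that these bounds are attained for all $d\ge3$ and $0\le s\le d$. In particular the real–complex equivalence of rigidity theory fails for completability when $d\geq3$, and the extent of the failure is known exactly. The plane behaves differently: Theorem 11 shows that a graph with at least one loop which is globally completable in $\mathbb R^2$ is also globally completable in $\mathbb C^2$.

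The proof of Theorem 5 builds on the Pogorelov map of Saliola and Whiteley [10], which transforms equivalent frameworks in one signature into equivalent frameworks in another. We also use the observation of Gortler and Thurston [5] that this map preserves the components of the variety of equivalent pairs. The additional step is to apply a transformation of the same kind to a non-real solution and its complex conjugate. This takes the place of the stress characterization.

The paper is organized as follows. Section 2 contains preliminaries. In Section 3 we study the variety of equivalent pairs, and in Section 4 we prove the characterization. Section 5 gives the extremal examples and Section 6 deals with the plane. In Section 7 we answer the two questions of [7, Section 8] on graphs which stay locally completable when an edge is deleted. Section 8 states what remains open.

## 2 Preliminaries

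Throughout, $G=(V,E)$ is a semisimple graph with $n\geq d$ vertices. We write $K_s^\circ$ for the complete graph on $s$ vertices with a loop at every vertex.

### 2.1 Complex completions

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, without conjugation, and use the words equivalent, congruent and generic for complex maps as well. Let $\mathcal S$ be the variety of complex symmetric $n\times n$ matrices of rank at most $d$. It is irreducible of dimension $dn-\binom d2$, and it consists of the Gram matrices of the maps $V\to\mathbb C^d$. Two maps with the same Gram matrix of rank $d$ differ by a complex orthogonal transformation.

A matrix in $\mathcal S$ is *generic* if it lies in no proper subvariety of $\mathcal S$ defined over $\mathbb Q$. The generic matrices are the Gram matrices of generic complex maps. A *completion* of $M\in\mathcal S$ is a matrix in $\mathcal S$ which agrees with $M$ in the positions of $E$. Thus $M$ counts as one of its own completions.

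The *index* of a real symmetric matrix is its number of negative eigenvalues. The real matrices of rank $d$ and index $s$ are Gram matrices of maps into
$$\mathbb R^d_s=\mathbb R^{d-s}\oplus \sqrt{-1}\,\mathbb R^{s}\subseteq\mathbb C^d .$$

### 2.2 Local completability

Let $f_G(p)=(\langle p_i,p_j\rangle)_{ij\in E}$, and let $Y$ be the Zariski closure of the image of $f_G$. The Jacobian of $f_G$ at $p$ is the *completability matrix* $C(G,p)$. Its rank does not change when an invertible linear map is applied to all the vectors $p_i$.

The graph $G$ is *locally completable* if the generic rank of $C(G,p)$ is $dn-\binom d2$. Equivalently, a generic matrix has finitely many completions. Globally completable graphs are locally completable, see [7, 11]. We call $G$ *minimally* locally completable if in addition $|E|=dn-\binom d2$.

For a locally completable graph, all generic matrices have the same number of completions. We denote it by $c_d(G)$. It is the degree of the function field of $\mathcal S$ over the subfield generated by the entries in $E$. We say that $G$ is *globally completable in $\mathbb C^d$* if $c_d(G)=1$.

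Call $p:V\to\mathbb C^d$ *regular* if $C(G,p)$ has rank $dn-\binom d2$ and $f_G(p)$ is a smooth point of $Y$. The regular maps form a Zariski open set, on which $f_G$ is a submersion to $Y$.

**Lemma 1.** *Let $G$ be locally completable and let $M\in\mathcal S$ be generic. Then every completion $M'$ of $M$ is generic, and every map with Gram matrix $M'$ is regular.*

*Proof.* The entries of $M'$ in $E$ generate a field of transcendence degree $\dim\mathcal S$ over $\mathbb Q$, so $M'$ is generic. Every map with Gram matrix $M'$ is therefore an orthogonal image of a generic map, and so is regular. $\square$

The next lemma is the uniqueness of the rank factorization of a matrix of rank $d$. The sets $X$ and $X'$ may intersect.

**Lemma 2.** *Let $p$ be generic and let $X,X'\subseteq V$ have at least $d$ elements each. A map $q:V\to\mathbb C^d$ satisfies $\langle q_x,q_y\rangle=\langle p_x,p_y\rangle$ for all $x\in X$ and $y\in X'$ if and only if there is an invertible matrix $A$ with $q_x=Ap_x$ for $x\in X$ and $q_y=A^{-\top}p_y$ for $y\in X'$.*

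## 3 Equivalent Pairs and Their Symmetries

In this section $G$ is locally completable. Let $\mathcal P$ be the variety of all equivalent pairs $(p,q)$ of maps $V\to\mathbb C^d$. We regard a pair as a single map $i\mapsto(p_i,q_i)$ into $\mathbb C^{2d}$, and we equip $\mathbb C^{2d}$ with the quadratic form
$$\Phi(x,y)=\langle x,x\rangle-\langle y,y\rangle .$$
A pair is equivalent if and only if adjacent vertices are mapped to $\Phi$-orthogonal vectors. So $\mathcal P$ is a variety of orthogonal representations, in the sense of Lovász, Saks and Schrijver [9].

A *similitude* is an invertible linear map of $\mathbb C^{2d}$ which multiplies $\Phi$ by a scalar. Similitudes preserve orthogonality, and hence they act on $\mathcal P$.

We say that $(p,q)\in\mathcal P$ is a *proper pair* if $p$ and $q$ are regular and not congruent. Near a proper pair, $\mathcal P$ is the fibre product of two submersions, and so it is a complex manifold.

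**Lemma 3.** *Let $(p,q)$ be a proper pair and let $0\le s\le d$. Suppose that some similitude $g$ maps every $(p_i,q_i)$ into $\mathbb R^d_s\times\mathbb R^d_s$. Then there are equivalent non-congruent maps $p',q':V\to\mathbb R^d_s$ with $p'$ generic.*

*Proof.* Let $H$ be the connected group $\mathbb C^*\cdot SO(\Phi)$. Changing the sign of one coordinate of $y$ is a reflection for $\Phi$ which preserves $\mathbb R^d_s\times\mathbb R^d_s$. By composing $g$ with this reflection if necessary, we may assume that $g\in H$.

Let $\mathcal C$ be the unique irreducible component of $\mathcal P$ containing $(p,q)$. Since $H$ is connected, it preserves $\mathcal C$. Since $g$ is an automorphism of $\mathcal P$, the point $z=g(p,q)$ is a smooth point of $\mathcal P$, and it lies on $\mathcal C$.

Call a pair *$s$-real* if it takes its values in $\mathbb R^d_s\times\mathbb R^d_s$. The $s$-real pairs are the fixed points of an antilinear involution which preserves $\mathcal P$, and $z$ is one of them. Hence the $s$-real points of $\mathcal P$ near $z$ form a real manifold whose dimension is the complex dimension of $\mathcal C$. They are therefore Zariski dense in $\mathcal C$. The proper pairs form a nonempty Zariski open subset of $\mathcal C$, so there is an $s$-real proper pair $(p^0,q^0)$.

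The restriction of $f_G$ to maps $V\to\mathbb R^d_s$ is a submersion to the real points of $Y$ at both $p^0$ and $q^0$. Thus every $p':V\to\mathbb R_s^d$ close to $p^0$ is equivalent to some $q':V\to\mathbb R^d_s$ close to $q^0$. The maps $p'$ and $q'$ are not congruent if they are close enough to $p^0$ and $q^0$, and we may take $p'$ to be generic. $\square$

We next give two situations in which Lemma 3 applies. The second is the coordinate swapping form of the Pogorelov map, see [5, Remark 4].

**Lemma 4.** *Let $(p,q)$ be a pair of maps $V\to\mathbb C^d$. Suppose that either*

*(a) $q$ is the complex conjugate of $p$, or*

*(b) $p$ and $q$ take their values in $\mathbb R^d_r$ for some $r$.*

*Then, for every $0\le s\le d$, some similitude maps every $(p_i,q_i)$ into $\mathbb R^d_s\times\mathbb R^d_s$.*

*Proof.* Split the vectors of $\mathbb C^d$ as $x=(x',x'')$, where $x''$ consists of the last $r$ coordinates. The map
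$$\big((x',x''),(y',y'')\big)\mapsto\big((x',\sqrt{-1}\,y''),(y',\sqrt{-1}\,x'')\big)$$
preserves $\Phi$ and interchanges $\mathbb R^d\times\mathbb R^d$ and $\mathbb R_r^d\times\mathbb R_r^d$. Composing two maps of this kind proves (b).

For (a), put $a=(x+y)/2$ and $b=(x-y)/2$, so that $\Phi(x,y)=4\langle a,b\rangle$. The map
$$(x,y)\mapsto\big(a-\sqrt{-1}\,b,\ a+\sqrt{-1}\,b\big)$$
multiplies $\Phi$ by $-\sqrt{-1}$. If $y=\bar x$ then $a$ is real and $b$ is purely imaginary, so the image is real. This reduces (a) to (b) with $r=0$. $\square$

## 4 Global Completability Forces Real Completions

We can now prove the main theorem.

**Theorem 5.** *Let $G$ be locally completable in $\mathbb R^d$. The following are equivalent.*

*(a) $G$ is globally completable in $\mathbb R^d$.*

*(b) For some $0\le s\le d$, no generic real matrix of index $s$ in $\mathcal S$ has a second real completion of index $s$.*

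*(c) For every generic real matrix $M\in\mathcal S$, all completions of $M$ are real, and they have pairwise different indices.*

*Proof.* By Lemma 1, all completions of a generic matrix have rank exactly $d$. So (c) implies (a), and (a) is the case $s=0$ of (b).

Suppose that (c) fails for $M$. We first find a proper pair to which Lemma 4 applies.

If $M$ has a non-real completion, choose $p$ with this Gram matrix and put $q=\bar p$. The entries of $M$ are real, so $q$ is equivalent to $p$, and it is not congruent to $p$. Otherwise $M$ has two distinct real completions of the same index $r$, and we choose $p,q:V\to\mathbb R^d_r$ with these Gram matrices.

In both cases $(p,q)$ is proper, by Lemma 1. Lemmas 3 and 4 now show that, for every $s$, some generic real matrix of index $s$ has a second completion of index $s$. Hence (b) fails. $\square$

The equivalence of (a) and (b) is the completability version of [5, Theorem 4]. Condition (c) gives our bound.

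**Corollary 6.** *If $G$ is globally completable in $\mathbb R^d$, then $c_d(G)\le d+1$. If, in addition, $G$ contains $K_s^\circ$ for some $s\le d$, then $c_d(G)\le d+1-s$.*

*Proof.* Let $M$ be generic and positive semidefinite. By Theorem 5, its $c_d(G)$ completions are real and have different indices. Each has rank $d$ and a positive definite principal submatrix of order $s$, so its index lies in $\{0,1,\dots,d-s\}$. $\square$

In terms of function fields, every entry of a generic matrix satisfies a polynomial equation of degree at most $d+1$ whose coefficients are rational functions of the known entries. For comparison, with no hypothesis beyond local completability, $c_d(G)$ can be exponential in $n$. Indeed, it doubles whenever we add a vertex with a loop and $d-1$ further neighbours.

## 5 The Bound is Tight

In this section we prove the following result.

**Theorem 7.** *For all $d\geq3$ and $0\le s\le d$ there is a minimally locally completable graph $G$ which contains $K_s^\circ$, has exactly $s$ loops, is globally completable in $\mathbb R^d$, and satisfies $c_d(G)=d+1-s$.*

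The completions will correspond to the roots of $\det(Z+t\Lambda)$, where $Z$ is a singular positive semidefinite matrix of order $d+1$ and $\Lambda$ is diagonal. We need $\Lambda$ to be nonnegative for *every* generic realization. So we first construct a graph which forces two diagonal entries to change in a ratio that is always a square.

### 5.1 Ties and links

To *tie* a set $S$ of $d+1$ vertices means to add $d$ new vertices and join each of them to all of $S$. Let $p$ be generic, and let $\sum_{v\in S}\alpha_vp_v=0$ be the linear dependence on $p(S)$. All the coefficients $\alpha_v$ are nonzero. By Lemma 2, a map $q$ on $S$ extends to the new vertices, preserving the products on the new edges, if and only if $q(S)$ spans $\mathbb C^d$ and $\sum_{v\in S}\alpha_vq_v=0$. The extension is then unique.

Let $d\geq3$ and let $X=(x_1,\dots,x_d)$ be an ordered clique. We attach a *link from $x_1$ to $x_2$* to $X$ in three steps.

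1. Add vertices $w_1,\dots,w_d$, each joined to all of $X$. Add a vertex $x_0$ joined to $w_1,\dots,w_d$.
2. For $j=1,2$, add a vertex $a_j$ joined to all of $X-x_j$, and a vertex $b_j$ joined to $x_0$ and $x_j$. Add a vertex $u$ joined to $x_4,\dots,x_d$, and a vertex $u'$ joined to $x_1$ and $x_2$.
3. With $W=\{w_1,\dots,w_{d-2}\}$, tie each of the sets $W\cup\{u,a_1,b_1\}$, $W\cup\{u,a_2,b_2\}$ and $W\cup\{x_0,u,u'\}$.

A link adds $4d+7$ vertices and $d(4d+7)+1$ edges, and no loops. Step 3 is a version of the classical construction of a harmonic conjugate.

Let $p$ be a generic realization of the clique together with the link. Write $p_{x_0}=\sum_{j=1}^d\lambda_jp_{x_j}$, and call $\mu=(\lambda_1/\lambda_2)^2$ the *ratio* of the link. For a map $q$ on $X$ put
$$\eta_j=\langle q_{x_j},q_{x_j}\rangle-\langle p_{x_j},p_{x_j}\rangle,\qquad \eta=(\eta_1,\dots,\eta_d).$$

**Lemma 8.** *Let $q:X\to\mathbb C^d$ satisfy $\langle q_{x_i},q_{x_j}\rangle=\langle p_{x_i},p_{x_j}\rangle$ for $i\ne j$.*

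*(a) If $q$ extends to the link so that all products on the edges are preserved, then $q(X)$ is a basis, $\eta_2=\mu\eta_1$, and the extension is unique.*

*(b) There is a polynomial $h$ with coefficients in $\mathbb Q(p)$ and $h(0)\neq0$ such that $q$ extends whenever $\eta_2=\mu\eta_1$ and $h(\eta)\neq0$.*

*Proof.* By Lemma 2, the map $q$ extends to the vertices of Step 1 if and only if $q(X)$ is a basis. In that case there is an invertible matrix $A$ with $q_{x_j}=Ap_{x_j}$ for $0\le j\le d$ and $q_{w_j}=A^{-\top}p_{w_j}$ for $1\le j\le d$.

We describe the position of a vertex $v$ by the vector $\delta_v=A^\top q_v-p_v$, and we use for this vector the coordinates
$$y_j(v)=\lambda_j\langle p_{x_j},\delta_v\rangle\qquad(1\le j\le d).$$
For $0\le j\le d$ we have $\langle q_{x_j},q_v\rangle-\langle p_{x_j},p_v\rangle=\langle p_{x_j},\delta_v\rangle$. Hence an edge $x_jv$ with $j\ge1$ imposes the condition $y_j(v)=0$, and an edge $x_0v$ imposes $\sum_jy_j(v)=0$. Moreover
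$$y(w_j)=0,\qquad y(x_0)=(\lambda_1^2\eta_1,\dots,\lambda_d^2\eta_d). \tag{1}$$

The linear condition of a tie is $\sum_{v\in S}\alpha_vy(v)=0$, and the vertices of $W$ contribute nothing to it. Let $e_1,\dots,e_d$ be the standard basis. For $j=1,2$, the edges of Step 2 say that
$$y(a_j)\in\mathbb C e_j,\qquad y(b_j)\in\Big\{y:\ y_j=0,\ \sum_iy_i=0\Big\}.$$
The sum of these two subspaces is direct and is the hyperplane $\sum_{i\neq j}y_i=0$. So the $j$-th tie says that $y(u)$ lies in this hyperplane, and it determines $y(a_j)$ and $y(b_j)$ as linear functions of $y(u)$.

The edges at $u$ give $y_4(u)=\dots=y_d(u)=0$. The conditions on $u$ therefore amount to
$$y(u)\in\mathbb C(e_1+e_2-e_3).$$
The edges at $u'$ give $y_1(u')=y_2(u')=0$. The sum of the two subspaces to which $y(u)$ and $y(u')$ are confined is direct and is the hyperplane $y_1=y_2$. So the third tie says that $y_1(x_0)=y_2(x_0)$, and it determines $y(u)$ and $y(u')$ as linear functions of $y(x_0)$. By (1), this condition is $\eta_2=\mu\eta_1$. This proves (a).

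Conversely, if $\eta_2=\mu\eta_1$ then all these linear conditions can be satisfied, with every $\delta_v$ a linear function of $\eta$ over $\mathbb Q(p)$. It remains to ensure that $q(X)$ is a basis and that $q$ spans $\mathbb C^d$ on each tied set. For this it suffices that the Gram determinant of $q(X)$ is nonzero and that, for each tied set, the determinant of a fixed choice of $d$ of the vectors $p_v+\delta_v$ is nonzero. These four determinants are polynomials in $\eta$ which do not vanish at $\eta=0$. We take $h$ to be their product. $\square$

### 5.2 A pencil of Gram matrices

**Lemma 9.** *Let $p_0,\dots,p_d\in\mathbb R^d$ have Gram matrix $Z$, let $0\le m\le d$, and let*
$$\Lambda=\operatorname{diag}(1,\mu_1,\dots,\mu_m,0,\dots,0)$$
*be a real matrix of order $d+1$. Suppose that the $\mu_i$ and the coordinates of the $p_j$ are algebraically independent over $\mathbb Q$.*

*(a) The polynomial $\chi(t)=\det(Z+t\Lambda)$ has degree $m+1$ and has only simple roots.*

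*(b) Let $o\in\{1,\dots,d\}$. Let $F\subseteq\mathbb R$ be a field which contains all the $\mu_i$ and the coordinates of all $p_j$ with $j\neq o$, and over which the coordinates of $p_o$ are algebraically independent. Then every nonzero root of $\chi$ is transcendental over $F$.*

*Proof.* Put $\mu_0=1$. The coefficient of $t^j$ in $\chi$ is
$$\sum_{I\subseteq\{0,\dots,m\},\ |I|=j}\ \Big(\prod_{i\in I}\mu_i\Big)\det Z_{\bar I},$$
where $Z_{\bar I}$ is obtained by deleting the rows and columns in $I$. The constant term is zero, and all the other minors that occur are positive. So $\chi$ has degree $m+1$, and $0$ is a simple root.

If we substitute $\mu_i=\varepsilon^i$, the coefficient of $t^j$ has order $\binom j2$ in $\varepsilon$ for $j\geq1$. This sequence is strictly convex, so the nonzero roots have different orders in $\varepsilon$. Hence the discriminant of $\chi$ is a nonzero polynomial in the $\mu_i$, which proves (a).

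Let $P$ be the matrix whose columns are the $p_j$ with $j\neq o$. Let $B(t)=P^\top P+t\Lambda'$ be the corresponding principal submatrix of $Z+t\Lambda$. The same argument shows that $\det B(t)$ has only simple roots, and so the adjugate $\operatorname{adj}B(t)$ is never zero. We have
$$\chi(t)=\big(\langle p_o,p_o\rangle+t\Lambda_{oo}\big)\det B(t)-p_o^\top P\,\operatorname{adj}B(t)\,P^\top p_o .$$
Suppose that $t$ is a root of $\chi$ which is algebraic over $F$. Then the right hand side vanishes identically in $p_o$. Comparing the quadratic terms gives
$$\det B(t)\,I=P\,\operatorname{adj}B(t)\,P^\top .$$
Since $\operatorname{adj}B(t)\neq0$, it follows that $B(t)$ is invertible and $B(t)=P^\top P$. As $\Lambda'\neq0$, we get $t=0$. $\square$

*Proof of Theorem 7.* Put $m=d-s$. Start with a clique $Q=\{k_0,\dots,k_d\}$ and add loops at $k_{m+1},\dots,k_d$. For each $1\le i\le m$ choose a $d$-element set $X_i\subset Q$ containing $k_0$ and $k_i$, and attach to it a link from $k_0$ to $k_i$. The resulting graph $G$ has
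$$\binom{d+1}2+s+m+d(n-d-1)=dn-\binom d2$$
edges.

Let $p$ be a generic real realization, let $Z$ be the Gram matrix of $p(Q)$, and let $\mu_i>0$ be the ratio of the $i$-th link. Each $\mu_i$ is a nonconstant function of the vertex $x_0$ of its own link, so the hypotheses of Lemma 9 hold.

By Lemma 8(a), the submatrix on $Q$ of any completion has the form $Z+t\Lambda$, and the completion is determined by $t$. This submatrix has order $d+1$, so $t$ is a root of $\chi$. Hence $c_d(G)\le m+1$, and $G$ is minimally locally completable.

The kernel of $Z$ is spanned by a vector $\kappa$ with no zero coordinate, and $\kappa^\top\Lambda\kappa>0$. For $t<0$ we have $\kappa^\top(Z+t\Lambda)\kappa<0$. For $t>0$ the matrix $Z+t\Lambda$ is positive definite, and so is not singular. Thus the only positive semidefinite completion is the one with $t=0$, and $G$ is globally completable in $\mathbb R^d$.

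Finally, let $t$ be a nonzero root of $\chi$, and choose $q:Q\to\mathbb C^d$ with Gram matrix $Z+t\Lambda$. Fix $i$ and let $k_o$ be the vertex of $Q$ outside $X_i$. Let $F$ be the field generated by $\mu_1,\dots,\mu_m$ and the coordinates of $p$ on $X_i$ and on the $i$-th link. The coordinates of $p_{k_o}$ are algebraically independent over $F$, so $t$ is transcendental over $F$ by Lemma 9(b).

For the $i$-th link, $\eta$ is $t$ times the diagonal of $\Lambda$ on $X_i$. So $h(\eta)$ is the value at $t$ of a polynomial over $F$ with nonzero constant term, and therefore $h(\eta)\neq0$. By Lemma 8(b), the map $q$ extends to every link. Thus each of the $m+1$ roots of $\chi$ gives a completion, and $c_d(G)=d+1-s$. $\square$

## 6 One Loop Suffices in the Plane

Corollary 6 shows that real and complex global completability agree in the plane for graphs which contain $K_2^\circ$. In this section we show that a single loop is enough. This has no counterpart for $d\ge3$, by Theorem 7 with $s=1$.

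We use valuations with values in an ordered abelian group. An ordering of a field is *compatible* with a valuation $\nu$ if $0<a<b$ implies $\nu(a)\geq\nu(b)$. In that case $\nu$ extends to a valuation of the real closure which is compatible with its ordering.

**Lemma 10.** *Let $\nu$ be a valuation of $L=\mathbb R(z_1,\dots,z_r)$ which is trivial on $\mathbb R$. Suppose that there are $r$ products of real polynomials of degree at most one whose values are linearly independent over $\mathbb Z$. Then $L$ has an ordering compatible with $\nu$.*

*Proof.* Among the factors we can choose $\ell_1,\dots,\ell_r$ with independent values. The polynomials $1,\ell_1,\dots,\ell_r$ have distinct values and so are linearly independent. Hence $\ell_1,\dots,\ell_r$ are affine coordinates.

Distinct monomials in these coordinates have distinct values. The value of a nonzero polynomial is therefore attained by exactly one of its monomials. We declare the polynomial to be positive if the coefficient of this monomial is positive. This defines the required ordering. $\square$

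**Theorem 11.** *Let $G$ be a graph with at least one loop. Then $G$ is globally completable in $\mathbb R^2$ if and only if it is globally completable in $\mathbb C^2$.*

*Proof.* Sufficiency is clear. Suppose that $G$ is globally completable in $\mathbb R^2$. Let $v$ be a vertex with a loop and let $u$ be another vertex. Let $L$ be the field of real rational functions in the $2n-1$ variables $b_i$ $(i\in V)$ and $t_i$ $(i\in V-u)$. Put $t_u=1$ and
$$M_{ij}=b_ib_j(t_i+t_j).$$
This is the Gram matrix of the vectors $(b_it_i,b_i)$ for the bilinear form $x_1y_2+x_2y_1$. It parametrizes a dense subset of $\mathcal S$, and it has index one with respect to every ordering of $L$.

Let $K\subseteq L$ be the field generated over $\mathbb R$ by all the entries of $M$, and let $K_0\subseteq K$ be generated by the entries in $E$. Then $L$ is finite over $K$, and $[K:K_0]=c_2(G)$. Given an ordering of $L$ with real closure $R$, the completions of $M$ over $R[\sqrt{-1}]$ correspond to the $K_0$-embeddings of $K$ in $R[\sqrt{-1}]$.

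The conclusion of Theorem 5(c) is a first-order condition which holds outside a proper subvariety of $\mathcal S$. By Tarski's transfer principle it also holds for $M$ over $R$. Thus, for every ordering of $L$,

(∗) all completions of $M$ are defined over $R$, and $M$ is the only one of index one.

Choose a minimally locally completable spanning subgraph of $G$ whose edge set $B$ contains the loop at $v$. Applying a linear map to a generic realization, we can make $p_v$ isotropic without changing the rank of the completability matrix. Hence the map $(b,t)\mapsto(M_e)_{e\in B}$ has nonzero Jacobian at some point with $t_v=0$. It follows that the $2n-2$ entries $M_e$, $e\in B-vv$, are algebraically independent on the hyperplane $t_v=0$.

Take a valuation of the function field of this hyperplane, trivial on $\mathbb R$, for which these entries have independent values. Compose it with the order of vanishing in $t_v$. We obtain a valuation $\nu$ of $L$ such that $\nu(t_v)>0$ and the values $\nu(M_e)$, $e\in B$, are independent.

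Call a valuation $\omega$ of $K$ *wide* if $\omega(M_{uu}M_{vv})>\omega(M_{uv}^2)$. Since
$$\frac{M_{uu}M_{vv}}{M_{uv}^2}=\frac{4t_v}{(1+t_v)^2},$$
the restriction of $\nu$ to $K$ is wide. If a real closed field carries a compatible valuation, then a completion over that field which induces a wide valuation on $K$ has a negative principal minor on $\{u,v\}$. Such a completion has index one.

Suppose now that $c_2(G)\geq2$. By Lemma 10, the field $L$ has an ordering compatible with $\nu$. By (∗), there is a second completion over the real closure, and it does not have index one. It therefore induces a valuation $\nu'$ on $K$ which agrees with $\nu$ on $K_0$ and is not wide.

Extend $\nu'$ to $L$. The values $\nu'(M_e)$, $e\in B$, are still independent, so Lemma 10 gives an ordering of $L$ compatible with $\nu'$. Let $R'$ be its real closure, and extend $\nu'$ compatibly to $R'$ and then to $R'[\sqrt{-1}]$.

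Every extension of a valuation from $K_0$ to $K$ is induced by a $K_0$-embedding in this algebraically closed valued field. In particular some completion $M^*$ induces $\nu$ on $K$. We have $M^*\ne M$, because $\nu$ is wide and $\nu'$ is not. By (∗), the matrix $M^*$ is defined over $R'$, and since $\nu$ is wide it has index one. This contradicts (∗). $\square$

## 7 Redundantly Completable Graphs

A *stress matrix* of $(G,p)$ is a real symmetric matrix $\Omega$, supported on $E$, such that $\sum_j\Omega_{ij}p_j=0$ for all $i$. The *stress condition* asks for a stress matrix of rank $n-d$ at a generic realization.

Jackson, Jordán and Tanigawa [7, Section 8] asked two questions about graphs which remain locally completable after the deletion of any edge. Is global completability of such a graph equivalent to the stress condition? Is it a generic property? We show that both answers are negative, however many edges may be deleted.

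**Theorem 12.** *For all $d\geq2$ and $k\geq1$ there are graphs $G_1$ and $G_2$ which remain locally completable in $\mathbb R^d$ after the deletion of any $k$ edges, such that*

*(a) $G_1$ is globally completable in $\mathbb R^d$ but does not satisfy the stress condition;*

*(b) some generic realizations of $G_2$ in $\mathbb R^d$ are globally completable and others are not.*

Let $G$ be locally completable. Every vertex of $G$ has at least $d$ neighbours, where a vertex with a loop counts as its own neighbour. For each edge $ab$, choose a set $X$ of $d$ neighbours of $b$ with $a\in X$. Add a set $X'$ of $k$ new vertices and a set $Y'$ of $d+k-1$ new vertices, and join every vertex of $X\cup X'$ to every vertex of $Y'+b$. We call these $(d+k)^2$ edges, of which $d$ are already present, the *block* of $ab$. Let $G^{(k)}$ be the graph obtained by doing this for all edges of $G$.

**Lemma 13.** *Let $G$ be locally completable.*

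*(a) A generic framework $(G^{(k)},p)$ is globally completable if and only if its restriction to $G$ is globally completable.*

*(b) The graph $G^{(k)}$ remains locally completable after the deletion of any $k$ edges.*

*(c) If $G$ is minimally locally completable, then every stress matrix of a generic realization of $G^{(k)}$ has nullity at least $|V(G)|$.*

*Proof.* Let $q$ be equivalent to $p$ on $G$ and consider a block. By Lemma 1 the vectors of $q(X)$ are independent, so $q=Ap$ on $X$ for an invertible matrix $A$. The edges from $b$ to $X$ give $q_b=A^{-\top}p_b$. By Lemma 2, the map $q$ extends uniquely to the block, and the extension is real if $q$ is real. This proves (a), and it shows that $G^{(k)}$ is locally completable.

Suppose that at most $k$ edges are deleted, and let $e$ be one of them. The edges of a block containing $e$ correspond bijectively to the positions of a square submatrix of order $d+k$. By removing at most $k-1$ rows and columns we find a submatrix of order $d+1$ in which $e$ is the only missing entry. Its determinant vanishes and the cofactor of $e$ is generically nonzero. So the entry at $e$ is determined by the remaining ones, which proves (b).

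For (c), consider the matrices $\omega$ indexed by $(X\cup X')\times(Y'+b)$ whose columns are linear dependences of $p(X\cup X')$ and whose rows are linear dependences of $p(Y'+b)$. They form a space of dimension $k^2$, and each gives a stress matrix $\omega+\omega^\top$. A nonzero $\omega$ is nonzero on some edge incident with $Y'$, so the spaces belonging to different blocks are independent.

Each block adds $(d+k)^2-d$ edges and $d+2k-1$ vertices, and hence increases the dimension of the stress space by exactly $k^2$. Since $G$ has no nonzero stress, the block stresses span all stresses of $G^{(k)}$.

Every function on $V(G)$ extends to a function on $V(G^{(k)})$ which, in each block, is linear in $p$ on $X\cup X'$ and also linear in $p$ on $Y'+b$. The extension lies in the kernel of every block stress, and (c) follows. $\square$

*Proof of Theorem 12.* Let $G$ be $K_{d+1}^\circ$ with one loop deleted. It is minimally locally completable and globally completable. By Lemma 13, the graph $G_1=G^{(k)}$ satisfies (a).

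For (b) it is enough, by Lemma 13, to find a locally completable graph with generic realizations of both kinds. An example for $d=2$ is given in [7]. The following one works for all $d\ge2$.

Take a clique on $k_0,\dots,k_d$ with loops at $k_2,\dots,k_d$, and put $X=\{k_0,\dots,k_{d-1}\}$. Add $d$ vertices joined to all of $X$, and then two adjacent vertices $x,x'$ joined to these $d$ vertices. For a generic $p$ write $p_x=\sum_{j<d}\lambda_jp_{k_j}$ and $p_{x'}=\sum_{j<d}\lambda'_jp_{k_j}$, and put
$$\mu=-\frac{\lambda_0\lambda_0'}{\lambda_1\lambda_1'} .$$

By Lemma 2, a map $q$ on the clique extends to a map equivalent to $p$ if and only if $q(X)$ is a basis and the Gram matrix of $q$ is $Z+t\operatorname{diag}(1,\mu,0,\dots,0)$ for some $t$. Here $Z$ is the Gram matrix of $p$ on the clique, and the extension is unique. By Lemma 9 there are two values of $t$ for which this matrix is singular. The nonzero one is transcendental over the field generated by $\mu$ and $p(X)$, so $q(X)$ is a basis for both.

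The Schur complement of the looped vertices in $Z$ is a singular matrix $\begin{pmatrix}\alpha&\beta\\ \beta&\gamma\end{pmatrix}$ with $\alpha,\gamma>0$. For the nonzero value of $t$ it becomes
$$\begin{pmatrix}-\gamma/\mu&\beta\\ \beta&-\mu\alpha\end{pmatrix},$$
which is positive semidefinite exactly when $\mu<0$. So the framework is globally completable if and only if $\mu>0$, and both signs of $\mu$ occur for generic $p$. $\square$

## 8 Concluding remarks

Theorem 5 characterizes global completability, but it does not give an efficient algorithm for testing it. Nor have we obtained an efficient test for global completability in $\mathbb C^d$.

Our results determine the largest value of $c_d(G)$ among globally completable graphs for every $d\geq3$. For $d=1$ this value is one, by the characterization in [11]. For $d=2$ it is one for graphs with a loop. For loopless graphs in the plane we have only the bound $c_2(G)\le3$, and we do not know whether a value larger than one can occur.

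The proof of Theorem 5 uses only the fact that the known quantities are rational linear functions of the Gram matrix. So the bound $d+1$ also holds for arbitrary linear measurements with rational coefficients. In that setting it is attained for every $d\ge1$, by measuring a matrix of order $d+1$ modulo multiples of the identity. Any extension of Theorem 11 to loopless graphs must therefore use the fact that the measurements are single entries.
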